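# Linear convergence in oracle calls under quadratic growth and finite-rank nonsmoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that epsilon-subgradient descent methods converge linearly under an inverse growth condition, but for bundle methods his rate counts only serious steps. We obtain a linear rate that counts every evaluation and does not involve the dimension. Let $f$ be a convex function on a Hilbert space that is Lipschitzian on bounded sets and grows quadratically away from its nonempty minimizing set. Suppose that each minimizer lies on an affine subspace of codimension at most $k$ along which $f$ also grows at most quadratically, and let $\kappa$ be the ratio of the two quadratic coefficients. We give a deterministic bundle method that reaches accuracy $\eta$ after $O((1+k+\kappa)\log(1/\eta))$ evaluations of $f$ and one subgradient, and that stores $O(1+k+\kappa)$ cuts. The method needs no knowledge of $k$, $\kappa$, or the subspaces. It uses exact solutions of convex subproblems whose size depends only on the number of stored cuts. As $\eta\to0$, no deterministic method has a better worst-case order on this class.

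**Key words.** bundle method – oracle complexity – inverse growth condition – inscribed ellipsoid – eigenvalue optimization

## 1. Introduction

We study the minimization of a continuous convex function $f$ on a real Hilbert space $H$. The function is available through an oracle that returns, at a given point, the value and one subgradient. Throughout, the minimizing set $X_*$ is nonempty, $f_*$ is the minimum value, $x_0$ is the starting point, and $B$ is the closed unit ball.

Robinson [15] considered functions on $\mathbb R^N$ satisfying the *inverse growth condition*: for some $\mu_0,\delta>0$,

$$\partial f^*(y)\subset X_*+\mu_0\|y\|B\qquad\text{whenever }\|y\|\le\delta .$$

He showed that the serious steps of the proximal bundle method then converge R-linearly, even if $X_*$ is unbounded. He also observed that the total work remains uncontrolled, because the null steps are not counted. His condition implies the quadratic growth estimate that we shall use:

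$$\operatorname{dist}(x,X_*)^2\le\mu\,[f(x)-f_*]\qquad\text{whenever }f(x)\le f(x_0).\tag{1}$$

Growth alone cannot give a dimension-free linear rate in oracle calls. In high dimension, order $1/\eta$ calls are needed for accuracy $\eta$ even on strongly convex functions [14]. However, many nonsmooth functions have a kink in only a few directions at a solution. We express this as follows.

**Definition 1.** *The function $f$ has* nonsmoothness of rank $k$, *with constant $L$, on a set $\Omega$ if for each $z\in X_*\cap\Omega$ there is a closed subspace $U$ of codimension at most $k$ such that*

$$f(y)\le f_*+L\|y-z\|^2\qquad\text{for all }y\in\Omega\cap(z+U).\tag{2}$$

The subspace may depend on $z$, and no differentiability is required away from the minimizers. A natural choice is the orthogonal complement of $\partial f(z)$, which is the $\mathcal U$-space of [11]. With that choice, (2) holds near $z$ whenever $\partial f$ is upper Lipschitzian at $z$. This is the property that Robinson required of $\partial f^*$ at the origin.

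Our main result is that under (1), (2) and a bound on the subgradients, a single method reaches accuracy $\eta$ in

$$O\big((1+k+L\mu)\log(1/\eta)\big)$$

calls. Other constants of the problem enter only inside the logarithm. The rank $k$ and the condition number $\kappa=L\mu$ are added, and we show that neither term can be reduced in order. The points evaluated converge R-linearly to a minimizer, unless one is found in finitely many calls. The method is new, and we make no such claim for the classical proximal bundle method.

Bounds on the total work of the classical method were given by Kiwiel [10], Du and Ruszczyński [5], and Díaz and Grimmer [3]. For nonsmooth functions with quadratic growth they are polynomial in $1/\eta$. The two extreme cases of our bound are known. Cutting-plane methods need $O(N\log(1/\eta))$ calls in $\mathbb R^N$ [14, 16, 17], which corresponds to $k=N$. Goujaud, Taylor and Dieuleveut [7] treat functions with a quadratic upper bound, which corresponds to $k=0$.

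The closest intermediate results are those of Zhang and Sra [18] and Lin and Zhang [12]. They prove global linear convergence under quadratic growth for functions with finitely many smooth pieces. In [12] the logarithm is multiplied by both the condition number and a bundle size tied to the number of pieces. These papers allow a constraint set, which we do not. Smoothness of the pieces also leaves room for acceleration, which our hypotheses do not. On the other hand, a function with $k$ smooth pieces has nonsmoothness of rank $k$, while a function of rank $k$ may have exponentially or infinitely many pieces.

Other fast methods use more structure. Davis and Jiang [2] obtain a local, nearly linear rate, also for nonconvex functions, assuming an active manifold away from which $f$ grows sharply. Han and Lewis [8] obtain a local linear rate for nondegenerate maxima of smooth functions. The superlinear rate of Mifflin and Sagastizábal [13] counts serious steps. We assume no active manifold, strict complementarity, or uniqueness of the minimizer.

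Several of our tools have earlier sources. The subproblem is a regularized form of the inscribed-ellipsoid problem of Tarasov, Khachiyan and Erlikh [16], and it appears in classification as the Gaussian margin machine [1]. Its optimality conditions resemble those of John [9]. Deleting cuts of small weight is an idea of Vaidya [17]. Gladin [6] has recently given a cutting-plane method that doubles a working dimension as needed. The main new steps are Lemma 1, which bounds the effective dimension of the subproblem, and Lemma 3, which preserves accumulated progress when the center and scale change. Without the latter, our argument would give a squared logarithm.

Section 2 describes the method and its elementary properties. Section 3 proves the rate. Section 4 verifies (2) for several classes of functions and proves the lower bound.

## 2. A bundle method with ellipsoidal trial points

Call a positive definite self-adjoint operator $S$ on $H$ a *shape* if $S-I$ has finite rank. For a center $c\in H$ and a scale $\sigma>0$, put

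$$J_{c,\sigma}(x,S)=\frac{\|x-c\|^2}{2\sigma^2}+\frac12\big[\operatorname{tr}(S-I)-\log\det S\big]\ \ge 0 .$$

Let $K$ be a polyhedron with nonempty interior, defined by finitely many inequalities $\langle g_i,y\rangle\le b_i$ with $g_i\ne0$. Let $W$ be the span of the $g_i$. Our trial points come from the problem

$$\min\big\{J_{c,\sigma}(x,S)\ \big|\ x+\sigma S^{1/2}B\subset K,\quad x\in c+W,\quad S=I\text{ on }W^\perp\big\}.\tag{3}$$

The inclusion means that $\langle g_i,x\rangle+\sigma\|S^{1/2}g_i\|\le b_i$ for all $i$. In the variables $(x,S^{1/2})$, this is a feasible finite-dimensional convex program. Its objective is strictly convex and has compact level sets, so it has a unique solution.

In the variables $(x,S)$ the constraints are smooth, and the direction $(0,-S|_W)$ strictly decreases all of them. The Karush–Kuhn–Tucker conditions therefore hold at the solution. With $a_i=g_i/\|S^{1/2}g_i\|$, they give numbers $\lambda_i\ge0$ such that

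$$c-x=\sigma\sum_i\lambda_ia_i,\qquad S^{-1}=I+\sum_i\lambda_i\,a_i\otimes a_i .\tag{4}$$

By complementarity, if $\lambda_i>0$ then the $i$th inequality of $K$ can be written $\langle a_i,y-x\rangle\le\sigma$. We call $\lambda_i$ the *weight* of that inequality.

The vectors $u_i=S^{1/2}a_i$ have unit length, and (4) gives

$$0\preceq I-S=\sum_i\lambda_i\,u_i\otimes u_i\preceq I,\qquad \Lambda:=\sum_i\lambda_i=\operatorname{tr}(I-S).\tag{5}$$

Thus $\Lambda$ roughly counts the directions in which the ellipsoid has been flattened. We define the *effective dimension* of (3) to be

$$D=\Lambda+\frac{\|x-c\|^2}{2\sigma^2}.$$

The method keeps a bundle of cuts $y\mapsto f(x_i)+\langle g_i,y-x_i\rangle$, with $g_i\in\partial f(x_i)$. Their maximum is denoted by $\hat f$. We write $\bar x$ for the best point evaluated so far, taking the earliest in case of ties, and $\bar f=f(\bar x)$. The method also keeps a center $c$, a slope tolerance $s$, a stepsize parameter $t$, and a dimension estimate $d$.

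**Algorithm.** Choose $s_0,t_0>0$. Call the oracle at $x_0$, put the resulting cut in the bundle, and set $(c,s,t,d)=(x_0,s_0,t_0,1)$. At each pass put

$$r=ts,\qquad\epsilon=ts^2,\qquad\sigma=2r/\sqrt d,$$

perform the first applicable action below, and begin a new pass.

1. If $\bar f<f(c)-4\epsilon$, double $t$ and set $c=\bar x$.
2. If $\hat f\ge\bar f-\epsilon$ on $c+rB$, halve $s$ and set $c=\bar x$.
3. If the solution $(x,S)$ of (3) for $K=\{y\mid\hat f(y)\le\bar f\}$ has $D>d$, double $d$.
4. Otherwise, delete any set of cuts of total weight at most $1/40$, deleting at least one if the bundle has $40d$ cuts. Then call the oracle at $x$ and add the new cut.

Stop if the oracle ever returns a zero subgradient.

Whenever Step 3 is reached, the failure of the test in Step 2 provides a point $w$ with

$$\|w-c\|\le r,\qquad\hat f(w)<\bar f-\epsilon .\tag{6}$$

Hence $K$ has nonempty interior. In Step 4 we have $\Lambda\le d$, so among $40d$ cuts one has weight at most $1/40$. The algorithm is therefore well defined, and it never holds more than $40d$ cuts.

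A point evaluated in Step 4 is within $\sigma\sqrt{2d}=\sqrt8\,r$ of $c$. Since $r$ changes only when $c$ is reset to $\bar x$, we always have

$$\|\bar x-c\|\le\sigma\sqrt{2d}\le3r .\tag{7}$$

The programs in Steps 2 and 3 depend on the bundle only through the Gram matrix of its subgradients and the values of its cuts at $c$. A pass thus requires $O(d)$ vector operations in $H$ and at most two convex programs whose size depends only on $d$. We assume that these are solved exactly. By (4), a trial point is obtained from $c$ by a step against a convex combination of stored subgradients, as in the usual bundle method. The difference lies in the choice of that combination.

For the analysis we require

$$t_0\le\mu,\qquad f(x_0)-f_*\le\mu s_0^2 .\tag{8}$$

Both inequalities can be arranged by enlarging $\mu$. The second is automatic for $s_0=\|g_0\|$, by (1) and the inequality $f(x_0)-f_*\le\|g_0\|\operatorname{dist}(x_0,X_*)$. We have not tried to optimize the numerical constants below.

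**Theorem 1.** *Assume (1) and (8). At the start of every pass,*

$$t\le50\mu,\qquad f(c)-f_*\le200\mu s^2,\qquad\operatorname{dist}(c,X_*)\le15\mu s .\tag{9}$$

*Moreover, the total length of all subsequent moves of the center is at most $450\mu s$.*

*Proof.* Write $\phi=f(c)-f_*$. We prove by induction that

$$t\le50\mu,\qquad \phi\le4\max\{t,25\mu\}s^2 .$$

This holds initially by (8), and together with (1) it implies (9). Only Steps 1 and 2 change the quantities involved.

If Step 1 applies, then $4ts^2<\phi$, so $t<25\mu$. Doubling $t$ and moving to $\bar x$ preserves both inequalities.

Suppose Step 2 applies, and let $z$ be the projection of $c$ on $X_*$. If $\|z-c\|\le r$, then $\bar f-f_*\le\epsilon=ts^2$. Otherwise let $v$ be the point of the segment $[c,z]$ at distance $r$ from $c$. Since Step 1 did not apply,

$$f(c)-5\epsilon\le\bar f-\epsilon\le f(v)\le f(c)-r\phi/\|z-c\| .$$

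Hence $\phi\le5s\|z-c\|\le5s\sqrt{\mu\phi}$, so $\phi\le25\mu s^2$. In either case $\bar f-f_*\le\max\{t,25\mu\}s^2$. This is the required inequality after $s$ is halved.

By (7), each move of the center has length at most $3ts$. The values of $t$ at which Step 1 applies double each time and are below $25\mu$, so their sum is below $50\mu$. These moves therefore total at most $150\mu s$. The moves in Step 2 total at most $150\mu(s+s/2+\cdots)=300\mu s$. □

It remains to show that $s$ decreases geometrically with the number of oracle calls.

## 3. Convergence-rate analysis

We begin with three lemmas about (3). In each, $(x,S)$ is the solution for $(K,c,\sigma)$. We denote by $K^-$ a polyhedron obtained from $K$ by deleting inequalities of total weight at most $1/40$.

In the proofs we rescale so that $\sigma=1$, and we ignore indices of zero weight. Lemmas 2 and 3 involve finitely many vectors and two shapes. Their matrix computations take place in a finite-dimensional subspace that contains those vectors and on whose orthogonal complement both shapes are the identity.

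The first lemma bounds the effective dimension when $K$ contains a disc of small codimension, however thin $K$ is in the remaining directions.

**Lemma 1.** *If $K\supset z+2\sigma(B\cap U)$ for a closed subspace $U$ of codimension at most $k$, then*

$$D\le2k+\frac{\|z-c\|^2}{2\sigma^2}.$$

*Proof.* Let $\Pi$ be the orthogonal projector on $U$. The inclusion gives $\langle a_i,z-x\rangle+2\|\Pi a_i\|\le1$. Summing with the weights and using (4), we get

$$\langle c-x,z-x\rangle+2\sum_i\lambda_i\|\Pi a_i\|\le\Lambda .$$

We have $I-S=(S^{-1}-I)S$ and $\|Sa_i\|=\|S^{1/2}u_i\|\le1$. Therefore

$$\Lambda=\operatorname{tr}\big[(I-\Pi)(I-S)\big]+\sum_i\lambda_i\langle\Pi a_i,Sa_i\rangle\le k+\sum_i\lambda_i\|\Pi a_i\| .$$

Together these give $\Lambda+\langle c-x,z-x\rangle\le2k$. The conclusion follows because $\langle c-x,z-x\rangle\ge\frac12\|x-c\|^2-\frac12\|z-c\|^2$. □

The second lemma shows that a cut excluding $x$ from the interior raises the optimal value by an absolute constant, even after the deletions.

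**Lemma 2.** *Let $S'$ be a shape. Suppose the ellipsoid $x'+\sigma S'^{1/2}B$ lies in $K^-$ and does not contain $x$ in its interior. Then*

$$J_{c,\sigma}(x',S')\ge J_{c,\sigma}(x,S)+1/50 .$$

*Proof.* The map $v\mapsto S^{-1/2}(v-x)$ takes this ellipsoid to $y+PB$, where

$$y=S^{-1/2}(x'-x),\qquad P=\big(S^{-1/2}S'S^{-1/2}\big)^{1/2}.\tag{10}$$

Let $Z=P-I$ and let $\zeta$ be its Frobenius norm. Put $q=\|y\|+\zeta$ and $h=\|x'-x\|$. The origin is not interior to $y+PB$, so $\|y\|\ge\lambda_{\min}(P)\ge1-\zeta$. Thus $q\ge1$.

Define

$$e_i=1-\langle u_i,y+Pu_i\rangle=-\langle u_i,y\rangle-\langle u_i,Zu_i\rangle,\qquad A=\sum_i\lambda_i|e_i| .$$

We have $e_i\ge0$ for the retained inequalities, and $|e_i|\le q$ for all of them. Hence $\sum_i\lambda_ie_i\ge A-q/20$.

Let $\Delta=J_{c,1}(x',S')-J_{c,1}(x,S)$. Then

$$\Delta=\tfrac12h^2+\langle x'-x,x-c\rangle+\tfrac12\operatorname{tr}(S'-S)-\log\det P .$$

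By (4) and (5),

$$\langle x'-x,x-c\rangle=-\sum_i\lambda_i\langle u_i,y\rangle=\sum_i\lambda_ie_i+\operatorname{tr}[(I-S)Z].$$

Also $\operatorname{tr}(S'-S)=\operatorname{tr}[S(2Z+Z^2)]\ge2\operatorname{tr}(SZ)$. Each eigenvalue $\xi$ of $Z$ lies in $(-1,\zeta]$, so

$$\xi-\log(1+\xi)=\xi^2\int_0^1\frac{\tau\,d\tau}{1+\tau\xi}\ge\xi^2\int_0^1\frac{\tau\,d\tau}{1+\tau\zeta}.$$

Summing over the eigenvalues gives $\operatorname{tr}Z-\log\det P\ge\zeta-\log(1+\zeta)$. Consequently

$$\Delta\ge\tfrac12h^2+A+\zeta-\log(1+\zeta)-q/20 .\tag{11}$$

Next we bound $q$. From (5) we have $h\le\|y\|$, $\sum_i\lambda_i\langle u_i,y\rangle^2\le\|y\|^2$, and $\sum_i\lambda_i\|Zu_i\|^2\le\zeta^2$. Using (5) again, and then the Schwarz inequality, we obtain

$$\begin{aligned}\|y\|^2&=h^2+\sum_i\lambda_i\langle u_i,y\rangle^2\\&=h^2-\sum_i\lambda_i\langle u_i,y\rangle\big(e_i+\langle u_i,Zu_i\rangle\big)\le\|y\|\,(h+A+\zeta).\end{aligned}$$

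Thus $q\le h+A+2\zeta$. Now insert in (11) the elementary bounds

$$\tfrac12h^2\ge h/10-0.005,\qquad A\ge A/10,\qquad\zeta-\log(1+\zeta)\ge\zeta/5-0.024 .$$

They yield $\Delta\ge q/10-q/20-0.029\ge0.021$. □

The optimal value of (3) can become arbitrarily large during a run. The third lemma shows that the loss caused by a change of center and scale is controlled by the effective dimension, whatever the value already accumulated.

**Lemma 3.** *Suppose that $D\le d$ with $d\ge1$, that $\|c'-c\|\le\sigma\sqrt{2d}$, and that $0<\sigma'\le2\sigma$. If $S'\preceq I$ is a shape with $x'+\sigma'S'^{1/2}B\subset K^-$, then*

$$J_{c,\sigma}(x,S)\le J_{c',\sigma'}(x',S')+13d+2d\log(2\sigma/\sigma').$$

*Proof.* Put $b=\|x-c\|\le\sqrt{2d}$ and $\rho=\|x'-c'\|$.

We first bound the possible violation of the deleted inequalities. Let $v\in K^-$ and $\tilde v=S^{-1/2}(v-x)$. The number $\langle u_i,\tilde v\rangle$ is at most $1$ for retained indices and at most $\|\tilde v\|$ for deleted ones. The weighted sum of these numbers is $\langle c-x,v-x\rangle$. Since $|\alpha|=2\max\{\alpha,0\}-\alpha$, it follows that

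$$\sum_i\lambda_i|\langle u_i,\tilde v\rangle|\le2d+\|\tilde v\|/20+b\|v-x\| .$$

By (5), $\|\tilde v\|^2=\|v-x\|^2+\sum_i\lambda_i\langle u_i,\tilde v\rangle^2$, and in particular $\|v-x\|\le\|\tilde v\|$. Hence

$$\tfrac{19}{20}\|\tilde v\|\le2d+(1+b)\|v-x\| .$$

For $v$ in the ellipsoid $x'+\sigma'S'^{1/2}B$ we have $\|v-x\|\le2\sqrt{2d}+2+\rho\le5\sqrt d+\rho$. As $1+b\le\frac52\sqrt d$, such points satisfy

$$\|\tilde v\|\le Y:=16d+3\rho\sqrt d .$$

With $y$ and $P$ as in (10), the transformed ellipsoid is $y+\sigma'PB$. Thus $\langle u_i,y+\sigma'Pu_i\rangle$ is at most $1$ for retained indices and at most $Y$ for deleted ones. Summing with the weights gives

$$\sigma'\operatorname{tr}[(I-S)P]\le d+Y/40+\langle x-c,x'-x\rangle .$$

The last inner product is at most $b\|x'-c\|\le2d+\rho\sqrt{2d}$. Using $\sigma'\le2$, we obtain

$$\sigma'\operatorname{tr}[(I-S)P]\le4d+2\rho\sqrt d\le12d+\frac{\rho^2}{2\sigma'^2}.\tag{12}$$

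Choose an orthonormal eigenbasis of $S$, with eigenvalues $m_j\in(0,1]$, and let $p_j>0$ be the diagonal entries of $P$ in that basis. Then $\operatorname{tr}S'=\operatorname{tr}(SP^2)\ge\sum_jm_jp_j^2$. Hadamard's inequality gives $\det S'\le\prod_jm_jp_j^2$. With $\psi(m)=m-1-\log m\ge0$, we therefore have

$$\operatorname{tr}(S'-I)-\log\det S'\ge\sum_j\psi(m_jp_j^2).\tag{13}$$

For $0<m\le1$ and $p>0$,

$$\psi(m)\le\psi(mp^2)+(1-m)\big(1+4\max\{\log p,0\}\big).$$

Indeed, for $m\ge\frac12$ we have $\psi(m)\le1-m$, and for $m<\frac12$ we use $\psi(m)-\psi(mp^2)\le m+2\log p$. Moreover, $\max\{\log p,0\}\le\log(2/\sigma')+\sigma'p/2$. Summing over $j$ gives

$$\tfrac12\sum_j\psi(m_j)\le\tfrac12\sum_j\psi(m_jp_j^2)+\tfrac12\Lambda+2\Lambda\log(2/\sigma')+\sigma'\operatorname{tr}[(I-S)P].$$

Add $b^2/2$ to both sides, and apply (12), (13) and $\Lambda+b^2/2\le d$. □

We can now count calls. Let $x_1,x_2,\dots$ be the points evaluated in Step 4. A subscript $n$ on any other quantity denotes its value in the pass that produces $x_n$. The next theorem uses neither (1) nor (2).

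**Theorem 2.** *If $G\ge s_0$ bounds the norms of the subgradients returned by the oracle, then for every call $n\ge1$,*

$$n\le900\,d_n\log_2\frac{4Gt_n}{s_nt_0}.\tag{14}$$

*Proof.* Let $\Psi_j\ge0$ be the optimal value of (3) at call $j$. Let $\nu_j$ be the number of updates made in Steps 1–3 between calls $j$ and $j+1$.

Since $\bar f$ never increases, $K_{j+1}\subset K_j^-$. The cut added at $x_j$ has nonzero slope, and its value there is $f(x_j)\ge\bar f$. Thus $x_j$ is not interior to $K_{j+1}$. If $\nu_j=0$, Lemma 2 gives $\Psi_{j+1}\ge\Psi_j+1/50$.

Suppose $\nu_j\ge1$. Step 1 can apply only once between two calls, so $2^{-\nu_j}\sigma_j\le\sigma_{j+1}\le2\sigma_j$. By (7), $\|c_{j+1}-c_j\|\le\sigma_j\sqrt{2d_j}$, and by (5), $S_{j+1}\preceq I$. Lemma 3 therefore gives

$$\Psi_{j+1}\ge\Psi_j-d_j\big[13+2(1+\nu_j)\log2\big].$$

In both cases,

$$\Psi_{j+1}\ge\Psi_j+1/50-16d_j\nu_j .\tag{15}$$

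Before call $n$, Steps 1 and 2 have applied $\log_2(t_n/t_0)$ and $\log_2(s_0/s_n)$ times, respectively. The values of $d$ at which Step 3 has applied sum to less than $d_n$. Hence

$$\sum_{j=1}^{n-1}d_j\nu_j\le d_n\big[1+\log_2(t_n/t_0)+\log_2(G/s_n)\big].\tag{16}$$

To bound $\Psi_n$, take $w$ from (6) and put $\sigma'=\min\{\sigma_n,\epsilon_n/G\}$. Since $\hat f$ is $G$-Lipschitzian, $w+\sigma'B\subset K_n$. Also $\sigma_n/\sigma'\le2G/s_n$. Lemma 3, with $c'=x'=w$ and $S'=I$, yields

$$\Psi_n\le d_n\big[16+2\log_2(G/s_n)\big].$$

Summing (15) and using (16), we find that

$$(n-1)/50\le d_n\big[32+18\log_2(G/s_n)+16\log_2(t_n/t_0)\big],$$

which implies (14). □

The main theorem follows by using (2) to bound $d_n$.

**Theorem 3.** *Assume (1) and (8), and let $\Omega=x_0+1000\mu s_0B$. Suppose that $f$ has nonsmoothness of rank $k$, with constant $L$, on $\Omega$, and that $G\ge s_0$ bounds the norms of its subgradients there. Put*

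$$\bar d=\max\{1,\,8k,\,6400L\mu\},\qquad\theta=2^{-1/(900\bar d)},\qquad M=200G\mu/t_0 .$$

*(a) The bundle never holds more than $40\bar d$ cuts.*

*(b) Either the algorithm makes finitely many calls, one of them at a minimizer, or $\{x_n\}$ converges to some $x_*\in X_*$ and, for all $n\ge1$,*

$$\|x_n-x_*\|\le600\mu M\theta^n,\qquad f(c_n)-f_*\le200\mu M^2\theta^{2n}.$$

*(c) For $0<\eta\le\mu G^2$, a point with $f-f_*\le\eta$ is evaluated within*

$$C\,(1+k+L\mu)\Big[1+\log\frac{\mu}{t_0}+\log\frac{\mu G^2}{\eta}\Big]\tag{17}$$

*calls, where $C$ is an absolute constant.*

*Proof.* By Theorem 1 and the bound $\|x_n-c_n\|\le3r_n$, all centers lie within $450\mu s_0$ of $x_0$, and all evaluated points lie within $600\mu s_0$ of $x_0$. Thus $G$ bounds every subgradient returned.

Consider a pass that reaches Step 3 with $d\ge\max\{4k,3200L\mu\}$. Let $w$ satisfy (6), and let $z_*$ be the projection of $c$ on $X_*$. By (9), $\|z_*-x_0\|\le465\mu s_0$. Let $U$ be the subspace that Definition 1 provides at $z_*$, and set

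$$\tau=\frac{t}{100\mu}\le\frac12,\qquad z=(1-\tau)w+\tau z_* .$$

Then $\|z-c\|\le r+15\tau\mu s\le2r$.

Let $u\in U$ with $\|u\|\le2\sigma$. We have $\|u\|/\tau\le400\mu s$, so $z_*+u/\tau\in\Omega$. Convexity of $\hat f$, the inequality $\hat f\le f$, and (2) give

$$\begin{aligned}\hat f(z+u)&\le(1-\tau)\hat f(w)+\tau f(z_*+u/\tau)\\&\le\bar f-\frac\epsilon2+\frac{4L\sigma^2}{\tau}=\bar f-\frac\epsilon2+\frac{1600L\mu}{d}\,\epsilon\le\bar f .\end{aligned}$$

Hence $K\supset z+2\sigma(B\cap U)$. By Lemma 1,

$$D\le2k+2r^2/\sigma^2=2k+d/2\le d,$$

so $d$ is not doubled in this pass. It follows that $d\le\bar d$ throughout, which proves (a).

Steps 1 and 3 thus apply only finitely often. If there are finitely many calls, then either a zero subgradient is returned or Step 2 eventually applies at every pass. In the latter case $c=\bar x$ is fixed while $s\to0$, and $c$ is a minimizer by (9).

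For every call that is made, (14) and $t_n\le50\mu$ give

$$s_n\le M\theta^n .\tag{18}$$

If there are infinitely many calls, Theorem 1 shows that the centers converge to a point $x_*\in X_*$, with $\|c_n-x_*\|\le450\mu s_n$. Also $\|x_n-c_n\|\le150\mu s_n$. Together with (9) and (18), these bounds prove (b).

Finally, suppose that none of $x_0,\dots,x_{n-1}$ has accuracy $\eta$. Then call $n$ takes place, and $c_n$ is one of those points. So $\eta<200\mu M^2\theta^{2n}$ by (9) and (18). Solving for $n$ gives (c). □

The number of updates in Steps 1–3 before accuracy $\eta$ is reached is also bounded by an expression of the form (17). The same bound therefore applies to the number of subproblems solved.

For a prescribed $\eta$ one may take $s_0=\|g_0\|$ and $t_0=\eta/\|g_0\|^2$. Unless $x_0$ already has the required accuracy, (8) then holds, and the first logarithm in (17) is at most the second. No constant of the problem has to be supplied. Since the algorithm does not use $k$ or $L$, its bound holds with the admissible pair for which $k+L\mu$ is smallest.

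We can now return to hypotheses of the local kind used in [15].

**Corollary 1.** *Let $f$ be Lipschitzian on bounded sets and satisfy the inverse growth condition. Suppose there are a finite-dimensional subspace $V$ and constants $L_0,\rho>0$ such that*

$$\partial f(y)\subset V+L_0\operatorname{dist}(y,X_*)B\qquad\text{whenever }\operatorname{dist}(y,X_*)\le\rho .\tag{19}$$

*Then for every $x_0$ and all $s_0,t_0>0$, either the algorithm evaluates a minimizer, or the sequence of all evaluated points converges R-linearly to one.*

For example, (19) holds if the minimizer $x_*$ is unique, $\partial f(x_*)$ is finite-dimensional, and $\partial f$ is locally upper Lipschitzian at $x_*$.

*Proof.* We use Theorem 2 of [15], which is valid in Hilbert space. It says that if $x^*\in\partial_\phi f(x)$ and $\beta>0$, then there is $y$ with $\|y\|\le\sqrt\phi$ and $x^*-y/\beta\in\partial f(x+\beta y)$.

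Take $x^*=0$, $\phi=f(x)-f_*$ and $\beta=\sqrt{\mu_0}$. If $\phi\le\phi_1:=\mu_0\delta^2$, the inverse growth condition gives $\operatorname{dist}(x,X_*)\le2\sqrt{\mu_0\phi}$. If $\phi>\phi_1$, apply this estimate to $z+(\phi_1/\phi)(x-z)$, where $z$ is the projection of $x$ on $X_*$. The result is $\operatorname{dist}(x,X_*)\le2\phi/\delta$. So (1) holds for some $\mu$, which we enlarge to satisfy (8).

Let $\Omega$ and $G$ be as in Theorem 3. Take $z\in X_*$ and $u\in V^\perp$ with $z+u\in\Omega$, and let $g\in\partial f(z+u)$. Then $f(z+u)-f_*\le\langle g,u\rangle$. This is at most $L_0\|u\|^2$ if $\|u\|\le\rho$, and at most $(G/\rho)\|u\|^2$ otherwise. Theorem 3 therefore applies with $k=\dim V$. □

## 4. Scope and sharpness of the rate

We first verify (2) for three classes of convex functions. In each case the growth condition (1) remains a separate hypothesis.

*Composite functions.* Let $f=h\circ F$, where $F:H\to\mathbb R^k$ is differentiable and $h$ is 1-Lipschitzian for some norm $|\cdot|$ on $\mathbb R^k$. Suppose that

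$$|F(z+u)-F(z)-F'(z)u|\le L\|u\|^2$$

at each minimizer $z$. Then (2) holds with $U=\ker F'(z)$. This includes maxima of $k$ functions with Lipschitzian gradients. It also includes $\ell_1$ penalty functions for $k-1$ smooth constraints, which can have $2^{k-1}$ pieces. The algorithm does not need access to $h$ or $F$.

*Piecewise smooth functions.* Suppose that $\Omega$ is the union of $k$ nonempty sets $\Omega_i$. Assume that a bounded selection $g$ of $\partial f$ satisfies

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\tfrac\beta2\|y-x\|^2$$

whenever $x$ and $y$ lie in the same $\Omega_i$. This is the kind of hypothesis used in [12, 18].

Fix a minimizer $z$. For each $i$ choose points $v_j\in\Omega_i$ such that $\|v_j-z\|\to\operatorname{dist}(z,\Omega_i)$ and $g(v_j)$ converges weakly, say to $\bar g_i$. Since $f(v_j)+\langle g(v_j),z-v_j\rangle\le f_*$, passing to the limit gives

$$f(y)\le f_*+\langle\bar g_i,y-z\rangle+2\beta\|y-z\|^2\qquad(y\in\Omega_i).$$

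Thus (2) holds with $U=\{\bar g_1,\dots,\bar g_k\}^\perp$ and $L=2\beta$. The factor multiplying the logarithm in (17) is $O(k+\beta\mu)$.

*Maximum eigenvalues.* Let $f(x)=\lambda_1(A_0+\mathcal Ax)$, where $\mathcal A$ is a bounded linear map into the symmetric matrices with the spectral norm. Here $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Suppose that $\lambda_1-\lambda_{\ell+1}\ge\gamma>0$ at every minimizer.

At a minimizer $z$, let the columns of $Q$ be $\ell$ orthonormal leading eigenvectors, and put $U=\{u\mid Q^{\mathsf T}(\mathcal Au)Q=0\}$. Split a unit vector as $v=p+q$, with $p$ in the range of $Q$ and $q$ orthogonal to it. For $u\in U$,

$$\begin{aligned}v^{\mathsf T}\big(A_0+\mathcal A(z+u)\big)v&\le f_*-\gamma\|q\|^2+(2p+q)^{\mathsf T}(\mathcal Au)q\\&\le f_*-\gamma\|q\|^2+2\|\mathcal Au\|\,\|q\|\le f_*+\|\mathcal Au\|^2/\gamma .\end{aligned}$$

Hence (2) holds with $k=\ell(\ell+1)/2$ and $L=\|\mathcal A\|^2/\gamma$. Under (1), the algorithm needs

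$$O\big((\ell^2+\mu\|\mathcal A\|^2/\gamma)\log(1/\eta)\big)$$

computations of one leading eigenpair. By comparison, the linear rate for spectral bundle methods in [4] uses strict complementarity and a matrix model with sufficiently many eigenvectors.

We finish with the lower bound. Its proof adapts the nested construction of Nemirovski and Yudin [14], with slopes chosen so that the function lies between two quadratics.

**Theorem 4.** *Let $m\ge1$, and consider any deterministic method that starts at $x_0=0\in\mathbb R^m$ and chooses each point from the preceding oracle answers. There are a 1-Lipschitzian convex function $f$ and valid oracle answers for which*

$$f(x_n)-f_*\ge\tfrac12\,16^{-n/m}\qquad\text{for all }n .$$

*The function satisfies (1) with $\mu=6m$. It satisfies Definition 1 on $\mathbb R^m$ both with $(k,L)=(m,0)$ and with $(k,L)=(0,3/2)$.*

*Proof.* Put $\rho_j=4^{-j}$ for $j\ge0$. For sign vectors $\xi_j\in\{-1,1\}^m$, to be chosen later, define $z_0=0$, $z_{j+1}=z_j+\rho_j\xi_j$, and

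$$f_j(x)=\rho_j\big(\|x-z_{j+1}\|_\infty-\rho_j/2\big),\qquad f=\sup_{j\ge0}f_j .$$

The function $f$ is convex and 1-Lipschitzian. It is nonnegative because $f_j(x)\to0$.

Let $x_*=\lim z_j$, so that $\|x_*-z_{j+1}\|_\infty\le\rho_j/3$. With $e=\|x-x_*\|_\infty$ we have

$$\rho_j(e-5\rho_j/6)\le f_j(x)\le\rho_j(e-\rho_j/6)\le\tfrac32e^2 .$$

Thus $f_*=f(x_*)=0$. If $0<e<4$, choosing $j$ with $e/4<\rho_j\le e$ gives $f(x)\ge e^2/6$. In particular, $x_*$ is the only minimizer. Both assertions about Definition 1 follow, with $U=\{0\}$ and $U=\mathbb R^m$ respectively.

Suppose that $a:=\|x-z_{j+1}\|_\infty\ge\rho_j$. For every $l>j$,

$$f_l(x)\le\frac{\rho_j}{4}\Big(a+\frac{\rho_j}{3}\Big)\le\frac{\rho_ja}{3}<\frac{\rho_ja}{2}\le f_j(x).$$

Consequently

$$f(x)=\max_{l\le j}f_l(x)\ge\rho_j^2/2 .\tag{20}$$

In particular $f(0)=1/2$. If $f(x)\le1/2$, then $\|x-z_1\|_\infty\le1$, so $e\le4/3$. Hence $\|x-x_*\|^2\le me^2\le6mf(x)$, which is (1).

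We now choose the signs, fixing one at each call. At call $n$ let $j=\lfloor n/m\rfloor$, so that $\xi_0,\dots,\xi_{j-1}$ are already fixed. Among the unfixed coordinates of $\xi_j$, choose $i$ maximizing $|(x_n-z_j)_i|$. Fix its sign so that $(\xi_j)_i(x_n-z_j)_i\le0$. Then

$$|(x_n-z_{j+1})_i|=\rho_j+|(x_n-z_j)_i| .$$

No coordinate that remains unfixed can give a larger value, whatever its eventual sign. So $\|x_n-z_{j+1}\|_\infty$ is at least $\rho_j$ and is attained at a fixed coordinate.

By (20), the signs fixed so far determine $f(x_n)$, and they determine a subgradient that is valid for every choice of the remaining signs. The oracle returns these, repeating its earlier answer if the point has been queried before. Finally, (20) gives $f(x_n)\ge\frac12 16^{-j}\ge\frac12 16^{-n/m}$. □

Given $k$ and $\kappa$ with $m=\max\{k,\lfloor\kappa/9\rfloor\}\ge1$, the function of Theorem 4 has nonsmoothness of rank $k$ with $L\mu\le\kappa$. Reaching accuracy $\eta$ on it takes at least $m\log_{16}(1/(2\eta))$ calls. For $\eta\le1/(4m)$ this has the same order as (17) with $s_0=t_0=G=1$. The dependence on $k+L\mu$ in Theorem 3 is therefore optimal among deterministic methods, up to an absolute constant.
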